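# Closed-form Point Estimators for Beta Mixtures: Only Likelihood Makes the EM Algorithm Stable

Claude

*Autonomous unpublished manuscript*

## Abstract

Closed-form estimators of the beta and gamma distributions are almost as efficient as maximum likelihood, and they have been proposed as M-steps in the EM algorithm for finite mixtures. This paper determines which estimators can be used in that way. For beta, gamma and normal mixtures, we consider M-steps with an analytic influence function of polynomial growth. Such a step makes the true parameter linearly stable at every regular mixture if and only if it agrees, to first order, with maximum likelihood on data reweighted by one fixed function. For the beta and gamma families, no algebraic function of sample means has this property. Each such step is unstable on an open set of mixtures. The asymptotic variance of its fixed point is also unbounded near a mixture whose Cramér–Rao bound is finite. For the moment, Ye–Chen and score-adjusted moment estimators, both failures occur already with two components.

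## 1 Introduction

The method of moments (MM) was invented to fit a mixture (Pearson, 1894). Since Dempster, Laird and Rubin (1977), mixtures have mostly been fitted by maximum likelihood (ML) through the EM algorithm. This algorithm divides the sample among the components and then fits each component separately. It converges locally when the Fisher information is nonsingular (Redner and Walker, 1984). For beta and gamma components, however, each separate fit needs an iteration of its own.

Very good closed-form estimators exist for a single component. Ye and Chen (2017) found one for the gamma distribution. For the beta distribution, the score-adjusted moment (SAM) estimator was obtained by Tamae, Irie and Kubokawa (2020), Papadatos (2022) and Chen and Xiao (2022). The last paper also introduced a refined score-adjusted estimator. Ebner et al. (2023) developed a general framework based on Stein identities. Oikonomidis and Trevezas (2023, 2026) treated the Dirichlet distribution and compared asymptotic variances.

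Chen and Xiao (2022) ended by suggesting an extension to beta mixtures. The natural route is to insert the closed-form estimator into the M-step. Schröder and Rahmann (2017) did this for beta mixtures with the MM estimator, and Xiong et al. (2021) did it for gamma mixtures with the Ye–Chen estimator. The same substitution underlies robust versions of EM (Campbell, 1984) and the expectation–solution algorithm (Rosen, Jiang and Tanner, 2000; Elashoff and Ryan, 2004). It gives up the ascent property of EM. To our knowledge, it has not been determined which substitutions keep local convergence.

We consider three families with densities $p_\theta(x)\propto e^{\theta\cdot T(x)}$ with respect to a measure $\nu$:

| Family | Support | $T(x)$ | Parameter space $\Theta$ | $d\nu$ |
|---|---|---|---|---|
| beta | $(0,1)$ | $(\ln x,\ln(1-x))$ | $(\alpha,\beta)\in(0,\infty)^2$ | $dx/\{x(1-x)\}$ |
| gamma | $(0,\infty)$ | $(\ln x,-x)$ | $(\alpha,\lambda)\in(0,\infty)^2$ | $dx/x$ |
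| normal | $\mathbb R$ | $(x,-x^2/2)$ | $\mathbb R\times(0,\infty)$ | $dx$ |

Let $X_1,\dots,X_n$ be a sample from a mixture $p=\sum_{j=1}^k\pi_jp_j$, where $p_j=p_{\theta_j}$ and $\pi_j>0$. An M-step is a rule $M$ that assigns a mass and a parameter to a weighted sample. The resulting iteration is

$$
\gamma_j(x)=\frac{\pi_jp_j(x)}{\sum_l\pi_lp_l(x)},\qquad
(\pi_j,\theta_j)\leftarrow M\Big(\frac1n\sum_{i=1}^n\gamma_j(X_i)\delta_{X_i}\Big).\tag{1}
$$

Our main result, Proposition 2, classifies the M-steps for which (1) is always stable at the truth. They are, to first order, ordinary EM applied to reweighted data. High efficiency for a single component is therefore no protection. The proof turns stability into a sign condition on two determinants, and solves that condition with a rigidity argument from web geometry.

Section 2 defines the class of M-steps and linearizes the iteration. Section 3 states the classification and its consequences for closed-form estimators. Section 4 gives two-component examples, and Section 5 concludes. The proofs are in the Appendix.

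## 2 Moment-type steps in the EM algorithm

Write $P_\theta$ for the law with density $p_\theta$, and put

$$
S_\theta=(1,\;T-\mathbb E_\theta T)^{\mathsf T},\qquad \mathcal L=\operatorname{span}\{1,T_1,T_2\}.
$$

Throughout, an *M-step* is a map $Q\mapsto M(Q)=(\pi',\theta')$ on finite measures with the following properties.

**(M1)** $M(P_\theta)=(1,\theta)$. Multiplying $Q$ by $c>0$ multiplies $\pi'$ by $c$ and leaves $\theta'$ unchanged.

**(M2)** There is an $\mathbb R^3$-valued influence function $\Psi_\theta$ such that, for $dQ=(1+a)\,dP_\theta$,
$$(\ln\pi',\theta')=(0,\theta)+\mathbb E_\theta[a\Psi_\theta]+o(\|a\|_{L^2(P_\theta)}).$$

**(M3)** $\Psi_\theta(x)$ is real-analytic in $(x,\theta)$. For each compact subset of $\Theta$ there are $C,m$ such that $|\Psi_{\tau\theta}(x)|\le C\tau^m(1+|T(x)|)^m$ for all $\theta$ in the subset and all $\tau\ge1$.

Differentiating (M1) gives
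$$\mathbb E_\theta[\Psi_\theta S_\theta^{\mathsf T}]=I_3.\tag{2}$$

An M-step is of *moment type* if $\pi'$ is the total mass of $Q$ and $\theta'=g(\int h\,dQ/\pi')$. Here $h$ is a finite vector of analytic functions of polynomial growth in $|T|$, and $g$ is analytic near the points $\mathbb E_\theta h$. The step is *algebraic* if $g$ is also locally semialgebraic, as is any formula built from arithmetic operations and radicals.

The closed-form beta and gamma estimators above give algebraic steps. Each solves two linear equations $\int\mathcal A_\theta f_i\,dQ=0$, $i=1,2$, so that the entries of $\Psi_\theta$ span the same space as $1,\mathcal A_\theta f_1,\mathcal A_\theta f_2$.

- For the beta family, $\mathcal A_\theta f=x(1-x)f'+\{\alpha(1-x)-\beta x\}f$. The MM estimator uses $(1,x)$, and the SAM estimator uses $(1,\ln\{x/(1-x)\})$. The refined estimator uses $(\ln x/(1-x),\ \ln(1-x)/x)$.
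- For the gamma family, $\mathcal A_\theta f=xf'+(\alpha-\lambda x)f$. The MM estimator uses $(1,x)$, and the Ye–Chen estimator uses $(1,\ln x)$.

The growth bound in (M3) holds because the determinant of the linear system under $P_{\tau\theta}$ has absolute value at least $c/\tau$. This absolute value is $\operatorname{Var}X$ for MM, $1/(\alpha+\beta)$ for SAM and $1/\lambda$ for Ye–Chen. For the refined estimator it is the double integral in Appendix A.2.2 of Chen and Xiao (2022), whose nonnegative kernel is at least $c(x-y)^2$ on compact sets.

We use the coordinates $\eta=(\ln\pi_j,\theta_j)_{j\le k}$ and write $S_j=S_{\theta_j}$, $\Psi_j=\Psi_{\theta_j}$. Define the $3k$-vectors
$$v(x)=\big(p_j(x)S_j(x)\big)_{j\le k},\qquad w(x)=\big(p_j(x)\Psi_j(x)\big)_{j\le k},$$
and let $V$ and $W$ be the function spaces spanned by their entries. The mixture is *regular* if $\dim V=3k$, that is, if its Fisher information is nonsingular. Let $B$ be the matrix with $3\times3$ blocks
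$$B_{jl}=\mathbb E_{\theta_j}[\gamma_l\Psi_jS_l^{\mathsf T}].\tag{3}$$

The step is *stable* at the mixture if $I-B$ has spectral radius below one. It is *unstable* if $\det B<0$, which forces $I-B$ to have a real eigenvalue above one. The following facts, proved in Appendix A.1, justify these terms.

**Proposition 1.**

(i) *The true parameter is a fixed point of the population version of (1), with Jacobian $I-B$.*

(ii) *Let the step be of moment type and let $\det B\ne0$. Almost surely for large $n$, (1) has a unique fixed point $\hat\eta$ in a fixed neighbourhood $U$ of the truth $\eta$. Moreover, $\sqrt n(\hat\eta-\eta)$ is asymptotically centred normal with covariance*
$$\Sigma=B^{-1}\Omega B^{-\mathsf T},\qquad \Omega=\operatorname{Cov}\{w(X)/p(X)\}.$$

(iii) *In (ii), $U$ can be chosen so that the following holds almost surely for large $n$. If the step is stable, the iteration converges to $\hat\eta$ from every start in $U$. If it is unstable, the iteration leaves $U$ from Lebesgue-almost every start in $U$.*

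Damping cannot cure instability. Multiplying the update by a matrix $D$ with positive determinant replaces $B$ by $DB$, whose determinant is still negative.

## 3 Stable M-steps

Fix a function $r\ge0$, and define $(\pi',\theta')$ by
$$\pi'\,\mathbb E_{\theta'}[r\,(1,T)]=\int r\,(1,T)\,dQ.$$
With this rule, (1) is ordinary EM for the observations weighted by $r(X_i)$ and the component densities proportional to $rp_\theta$. Its influence function is
$$\Psi_\theta=\mathbb E_\theta[rS_\theta S_\theta^{\mathsf T}]^{-1}\,rS_\theta.\tag{4}$$
An M-step is of *likelihood type* if (4) holds for all $\theta$, with one nonzero analytic $r\ge0$ that does not depend on $\theta$. Maximum likelihood has $r=1$.

**Proposition 2.** *For the beta, gamma or normal family, every M-step satisfies exactly one of the following.*

(i) *It is of likelihood type, and it is stable at every regular mixture.*

(ii) *For every $k\ge13$, it is unstable on a nonempty open set of regular $k$-component mixtures.*

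(iii) *It is degenerate: $\det B=0$ at every mixture with $k\ge3$.*

*In particular, an M-step is stable at every regular mixture if and only if it is of likelihood type.*

The proof is given in Appendix A.2. If the mixing weights are updated in the usual way, the first entry of $\Psi_\theta$ is $1$, and (4) requires $1/r\in\mathcal L$. Apart from ML, this leaves only weights such as $r=1/(1-\ln x)$ for the beta family.

The next result applies the classification to closed-form and robust estimators. It is proved in Appendix A.3.

**Proposition 3.**

(i) *A moment-type step is never degenerate. If it is unstable at some $k$-component mixture, then there are $k$-component mixtures $\eta_m$, converging to a regular one, with $\|\Sigma(\eta_m)\|\to\infty$.*

(ii) *For the beta and gamma families, no algebraic step is of likelihood type. Hence every algebraic step satisfies Proposition 2 (ii).*

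(iii) *For the normal family, an affine equivariant step of likelihood type has $r$ constant. Hence no affine equivariant step with bounded influence function is stable at every regular mixture.*

Part (i) concerns the fixed point itself. Solving the fixed-point equations by Newton's method avoids the unstable dynamics, but the efficiency of the solution still tends to zero in some direction along $\eta_m$. By part (ii), this applies to both estimators of Chen and Xiao (2022).

## 4 Two-component examples

The mixtures constructed for Proposition 2 (ii) must work for an arbitrary M-step, and they have very unequal weights. For several standard estimators, two components with any weights suffice. The proof is in Appendix A.4.

**Proposition 4.** *Fix $\alpha,\beta,\lambda>0$ and two positive mixing weights. There is $\varepsilon>0$ such that the following holds.*

(i) *For the mixture of $\mathrm{Beta}(\alpha,\beta+t)$ and $\mathrm{Beta}(\alpha+t,\beta)$, the MM step is unstable when $2-\varepsilon<t<2$. The SAM step is unstable when $1<t<1+\varepsilon$.*

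(ii) *For the mixture of two gamma laws with rate $\lambda$ and shapes $\alpha$ and $\alpha+t$, the MM step is unstable for all $t\in(0,1)\cup(1,2)$. The Ye–Chen step is unstable when $1-\varepsilon<t<1$.*

For example, the MM step is unstable at every mixture of the unit-rate gamma laws with shapes $1$ and $2.5$. Since $B$ is continuous, each example lies in an open set of unstable mixtures. By Proposition 3 (i), all four steps also have unbounded asymptotic variance near a regular two-component mixture.

## 5 Conclusion

For a single beta or gamma distribution, a closed-form estimator loses little against ML. Inside the EM algorithm, the same estimator can make the truth unstable and can lose all efficiency. Within the class considered, stability at every regular mixture characterizes weighted likelihood.

The classification also identifies a remedy. One Fisher scoring correction after the closed-form M-step gives the influence function of ML. This restores stability and asymptotic efficiency without an inner iteration.

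The results describe the iteration near the truth, and they do not say that closed-form steps fail on well-separated mixtures. They do not cover non-analytic influence functions or multivariate components. We have not tried to minimize the number thirteen.

## Appendix

### A.1 Proof of Proposition 1

At the truth, $\gamma_jp=\pi_jp_j$, so (M1) gives a fixed point. A perturbation $\delta=(\delta_j)$ of $\eta$ changes $\ln\gamma_j$, to first order, by
$$S_j^{\mathsf T}\delta_j-\sum_l\gamma_lS_l^{\mathsf T}\delta_l.$$
The exact change is at most $C|\delta|(1+|T|)$, and $T$ has exponential moments. The corresponding expansion of the relative change in $\gamma_j$ therefore holds in $L^2(P_{\theta_j})$. Part (i) follows from (M2) and (2).

Let $F_n$ be the map (1) for a moment-type step. By the uniform law of large numbers, $F_n$ converges almost surely in $C^1$ to the population map near $\eta$. By the delta method, $F_n(\eta)-\eta$ is the centred sample mean of $w/p$, up to $o_P(n^{-1/2})$. The inverse function theorem and the central limit theorem give (ii). In the stable case, $F_n$ is a contraction near $\eta$ in a suitable norm.

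In the unstable case, work in a chart of the set $\sum\pi_j=1$, which contains the image of $F_n$. The limiting Jacobian $J$ there has the same nonzero eigenvalues as $I-B$. Split the space as $E_+\oplus E_0$, according to whether the eigenvalues have modulus above one or not. Choose $\epsilon>0$ and norms such that $J$ expands $E_+$ by at least $1+4\epsilon$ and $E_0$ by at most $1+\epsilon$. Use the maximum norm on the sum.

On a small convex $U$, we have $\|DF_n-J\|\le\epsilon$ for large $n$. Suppose that the difference $d$ of two points of $U$ satisfies $|d_+|\ge|d_0|$. Then the difference of their images does too, and $|d_+|$ grows by a factor of at least $1+3\epsilon$. Each translate of $E_+$ thus contains at most one point whose orbit stays in $U$. Fubini's theorem proves (iii). ∎

### A.2 Proof of Proposition 2

#### A.2.1 Facts about the three families

**Fact 1.** The set $\Theta$ is an open convex cone. For $u\in\Theta$, the function $u\cdot T(x)$ is strictly concave and tends to $-\infty$ at both ends of the support. Every compact interval of positive length in the support has the form $\{u\cdot T\ge b\}$ with $u\in\Theta$. These properties follow directly from the table.

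**Fact 2.** For a class $c\in\mathbb R^2/\mathbb Z^2$, let $\mathcal R_c$ be the span of the functions $e^{u\cdot T}R(T)$, where $u\in c$ and $R$ is a polynomial. The sum of the spaces $\mathcal R_c$ is direct.

For the beta family, analytic continuation around $0$ and $1$ places $\mathcal R_c$ in the joint generalized eigenspace with eigenvalues $(e^{2\pi iu_1},e^{2\pi iu_2})$. For the other two families, terms from different classes have different growth rates at $+\infty$.

**Fact 3.** A meromorphic function $\phi$ with $\phi\mathcal L\subset\mathcal L$ is constant. Indeed, it is a root of the characteristic polynomial of this multiplication map.

#### A.2.2 Steps of likelihood type are stable

Under (4), $B=H^{-1}G$, where
$$H=\operatorname{diag}\big(\pi_j\mathbb E_{\theta_j}[rS_jS_j^{\mathsf T}]\big),\qquad G_{jl}=\int r\gamma_j\gamma_lS_jS_l^{\mathsf T}p\,d\nu .$$
For $\delta\neq0$, regularity and Jensen's inequality give
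$$0<\delta^{\mathsf T}G\delta=\int r\Big(\sum_j\gamma_jS_j^{\mathsf T}\delta_j\Big)^2p\,d\nu\le\int r\sum_j\gamma_j(S_j^{\mathsf T}\delta_j)^2p\,d\nu=\delta^{\mathsf T}H\delta .$$
Hence the eigenvalues of $B$ lie in $(0,1]$. Regular mixtures exist for every $k$ by Fact 2, so the three alternatives exclude one another.

#### A.2.3 A sign condition

In the rest of A.2, $v,w,V,W$ refer to a triple $(\theta_1,\theta_2,\theta_3)$. For nine points, put
$$D_V=\det[v(x_1),\dots,v(x_9)],\qquad D_W=\det[w(x_1),\dots,w(x_9)].$$

**Lemma 1.** *If $D_VD_W<0$ for some triple and some nine points, then alternative (ii) holds. Also, for every M-step and every $k$, some $k$-component mixture has $\det B>0$.*

*Proof.* We hide the three components under sharply peaked ones, except near the nine points. Put $\bar p=p_1+p_2+p_3$. Choose ten disjoint compact intervals $I_4,\dots,I_{13}$ whose complement $A$ consists of the intervals $(x_i-\epsilon,x_i+\epsilon)$ and two tails. If $k>13$, remove further disjoint intervals $I_{14},\dots,I_k$ from the tails.

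The function $|w||v|/\bar p$ is integrable, so the tails can be made to contribute $o(\epsilon)$ to
$$G=\int_A\frac{wv^{\mathsf T}}{\bar p}\,d\nu=\epsilon\sum_{i=1}^9c_i\,w(x_i)v(x_i)^{\mathsf T}+o(\epsilon),\qquad c_i>0.$$
Fix $\epsilon$ so small that $\det G<0$.

By Fact 1, $I_l=\{u_l\cdot T\ge b_l\}$. For $\tau\ge1$, set
$$U_j=p_j\ \ (j\le3),\qquad U_l=e^{\tau(u_l\cdot T-b_l)}\ \ (l\ge4),\qquad U=\sum_jU_j,\qquad Z_j=\int U_j\,d\nu.$$
After normalization, $U$ is a $k$-component mixture with $\theta_l=\tau u_l$ for $l\ge4$. For these indices $Z_l\ge e^{c\tau}$ when $\tau$ is large. Formula (3) becomes
$$B_{jl}=Z_j^{-1}\int\frac{U_jU_l}{U}\Psi_jS_l^{\mathsf T}\,d\nu .$$

Off $I_l$ we have $U_l\le e^{u_l\cdot T-b_l}$. Since the intervals are disjoint, for $j\ne l$,
$$\frac{U_jU_l}{U}\le\min(U_j,U_l)\le\bar p+\sum_{i\ge4}e^{u_i\cdot T-b_i}.$$
The right side does not depend on $\tau$, and all powers of $|T|$ are integrable against it. The means $\mathbb E_{\tau u_l}T$ stay bounded. By (M3), therefore, $B_{jl}=O(\tau^m/Z_j)$ for $j\ne l$. Writing $U_l^2/U=U_l-\sum_{j\ne l}U_jU_l/U$ and using (2), we also get $B_{ll}=I_3+O(\tau^m/Z_l)$.

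The upper left $9\times9$ block of $B$ converges to $G$ by dominated convergence. Taking a Schur complement gives $\det B\to\det G<0$. A mixture with $\det B\ne0$ is regular, and $B$ is continuous in $\eta$. This proves alternative (ii).

If all $k$ components are of the peaked kind, the same estimates give $B\to I$. This proves the last assertion. ∎

#### A.2.4 A score with many zeros

Call a triple *rich* if $\dim V=9$ and some $f\in V$ has ten simple zeros, any eight of which give linearly independent vectors $v(x_i)$.

**Lemma 2.** *The rich triples form a nonempty open set.*

*Proof.* Openness is clear. Take $u\in\Theta$ and $\theta_j=ju$. Put $s=u\cdot T$, and let $s^\perp$ be a second, independent linear combination of $T_1,T_2$. Then $V$ is spanned by $e^{js}$, $se^{js}$ and $s^\perp e^{js}$, for $j=1,2,3$.

Let $V_0$ be the span of the six functions $e^{js},se^{js}$. As a function of $s$, a nonzero element of $V_0$ has at most five zeros, counted with multiplicity. Choose five distinct levels $\sigma_i<\max s$ and a nonzero $f_0\in V_0$ vanishing at them. Each level is attained at a pair of points $a_i<b_i$, so $f_0$ has ten simple zeros.

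Consider a relation $\sum_i\{c_iv(a_i)+c_i'v(b_i)\}=0$. Testing it on $V_0$ gives $c_i'=-c_i$. The remaining conditions are
$$\sum_{i=1}^5c_i\{s^\perp(a_i)-s^\perp(b_i)\}e^{j\sigma_i}=0,\qquad j=1,2,3.$$
The differences in braces are nonzero because $T$ is injective. By the Vandermonde determinant, the relations form a two-dimensional space, and each nonzero relation involves at least four pairs. The ten vectors thus have rank eight. As $f_0$ vanishes at all ten points, $\dim V=9$.

Any eight of the vectors are independent unless they come from four complete pairs. In that case there is exactly one relation up to scale, and none of its coefficients is zero. We remove these exceptional relations by perturbing $f_0$.

For $f$ near $f_0$ in $V$, the ten zeros $x_i(f)$ depend analytically on $f$. Their derivatives in a direction $\dot f$ are
$$\dot x_i=-\dot f(x_i)/f'(x_i).\tag{5}$$
Suppose that the eight zeros coming from four given pairs stay dependent for all $f$ near $f_0$. Their rank is seven, so the relation $c_i(f)$ can be chosen analytically. Take $f_1\in V_0$ that vanishes at these four levels and is not a multiple of $f_0$. Differentiating $\sum_ic_i(f)f_1(x_i(f))=0$ at $f_0$ gives
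$$\sum_ic_i\,\frac{f_1'(x_i)}{f_0'(x_i)}\,\dot f(x_i)=0\qquad\text{for all }\dot f\in V.$$
By uniqueness of the relation, $f_1'/f_0'$ takes a single value $\kappa$ at the eight points. Then $f_1-\kappa f_0$ has four double zeros as a function of $s$, which is impossible.

By analyticity, each of the five exceptional sets of eight zeros is therefore independent for a dense open set of $f$ near $f_0$. Any $f$ in the intersection of these sets has the required property. ∎

#### A.2.5 Rigidity

The next proof uses the classical idea that a web of $d+2$ foliations in general position in dimension $d$ has at most one linearization, up to projective maps (Blaschke and Bol, 1938; Pirio, 2009). We give the computation.

We also use the local fundamental theorem of projective geometry (see Shiffman, 1995): a diffeomorphism between connected open subsets of real projective space of dimension at least two is projective if it maps line segments into lines.

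**Lemma 3.** *Suppose that the triple is rich, $\dim W=9$, and $D_VD_W\ge0$ everywhere. Then $W=\rho V$ for a meromorphic function $\rho$ on the support.*

*Proof.* Let $f$ range over a small open part of an affine chart of the projective space $\mathbb P(V)$, on which the ten zeros $x_i(f)$ keep the defining property. By (5), any eight of the zeros are local coordinates.

The analytic function $\det[w(y_1),\dots,w(y_8),w'(y_1)]$ is not identically zero, because $\dim W=9$. After shrinking the open set, we may assume that it is nonzero for every ordered choice of eight of the zeros. Define
$$g_f(y)=\det[w(x_1),\dots,w(x_8),w(y)].$$
This is a nonzero element of $W$ that depends analytically on $f$. The same determinant with $v$ in place of $w$ is a nonzero multiple of $f(y)$. The sign condition therefore makes $g=g_f$ vanish at all ten simple zeros of $f$. Our assumption makes them simple zeros of $g$ as well.

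Move $f$ along a line $f+t\dot f$ in the chart. Put $\omega_i=\dot f(x_i)$ and $\rho_i=g'(x_i)/f'(x_i)\ne0$. Differentiating $g(x_i)=0$ gives
$$\dot g(x_i)=\rho_i\omega_i .\tag{6}$$
Thus $[f]\mapsto[g]$ is a local diffeomorphism. The restriction of $W$ to the ten zeros has dimension at most eight. By (6), it equals the restriction of $V$ multiplied by $(\rho_i)$, and its kernel is $\mathbb Rg$.

Differentiating both zero conditions twice gives, at $x_i$,
$$f'\ddot x_i+f''\dot x_i^2+2\dot f'\dot x_i=0,\qquad \ddot g+2\dot g'\dot x_i+g''\dot x_i^2+g'\ddot x_i=0 .$$
Hence $\ddot g(x_i)=\rho_i\omega_i\ell_i$, where the $\ell_i$ are linear forms in $\dot f$. Since $\ddot g\in W$, the products $\omega_i\ell_i$ satisfy every linear relation that the $\omega_i$ satisfy.

Any eight of the forms $\omega_i$ are independent. After rescaling them,
$$\omega_9=\sum_{i\le8}\omega_i,\qquad\omega_{10}=\sum_{i\le8}a_i\omega_i,$$
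where the $a_i$ are nonzero and distinct. With $\mu_i=\ell_i-\ell_9$, we obtain
$$\sum_{i\le8}\omega_i\mu_i=0,\qquad \sum_{i\le8}a_i\omega_i\mu_i=\mu_{10}\sum_{i\le8}a_i\omega_i.$$
The first identity gives $\mu_i=\sum_{j\le8}N_{ij}\omega_j$ for $i\le 8$, with $N$ antisymmetric. The left side of the second identity then contains no square $\omega_i^2$, which forces $\mu_{10}=0$. It follows that $(a_i-a_j)N_{ij}=0$, so $N=0$.

All the $\ell_i$ therefore equal one form $\ell$, and $\ddot g-\ell\dot g\in\mathbb Rg$. Along each line, $g$ stays in a fixed two-dimensional subspace. By the theorem quoted above, there is a linear isomorphism $A:V\to W$ with $g_f\propto Af$ on an open set.

For each $x$ in some interval, the functional $f\mapsto(Af)(x)$ now vanishes on an open part of the hyperplane $\{f(x)=0\}$. Hence $(Af)(x)=\rho(x)f(x)$ for all $f\in V$. Analytic continuation extends this identity to the support. ∎

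#### A.2.6 Completion of the proof

If $\dim W<9$ for every triple, the rows of $B$ are dependent whenever $k\ge3$, and alternative (iii) holds. Otherwise $\dim W=9$ on a dense open set of triples, by analyticity. Suppose that alternative (ii) fails. Lemmas 1–3 give an open box of triples on which $W=\rho V$. The function $\rho$ may depend on the triple, and it remains to separate the components.

Choose two triples $(\theta_j)$ and $(\theta_j')$ in the box whose twelve coordinates, together with $1$, are linearly independent over $\mathbb Q$. Almost every triple can serve as the first one. By Fact 2, the six densities are algebraically independent over the field $K=\mathbb R(T_1,T_2)$. Let $E_j$ be the span of the entries of $p_j\Psi_j$. It has dimension three by (2).

A ratio of nonzero elements of $E_1$ lies in $K(p_2/p_1,p_3/p_1)$. Using the triple $(\theta_1,\theta_2',\theta_3')$, it also lies in $K(p_{\theta_2'}/p_1,p_{\theta_3'}/p_1)$. It therefore lies in $K$.

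Write the elements of $E_1$ as $\rho\sum_lp_l\phi_l$ with $\phi_l\in\mathcal L$. The vectors $(\phi_1,\phi_2,\phi_3)$ that occur are then all proportional over $K$. Projection onto a nonzero coordinate is injective, so its image is all of $\mathcal L$. By Fact 3, the other coordinates are constant multiples of that one. The same argument applies to $E_2$ and $E_3$. Thus
$$E_j=q_j\mathcal L,\qquad q_j=\rho\sum_lC_{jl}p_l,$$
where the real matrix $C$ is invertible because $\dim W=9$. By Fact 3, $E_j$ determines $q_j$ up to a constant.

Replacing $\theta_3$ by $\theta_3'$ shows that $q_2/q_1\in K(p_2/p_1)$. But $q_2/q_1$ is a ratio of two nonproportional linear forms in $p_1,p_2,p_3$, so $C_{13}=C_{23}=0$. By symmetry, $C$ is diagonal.

Consequently the entries of $\Psi_{\theta_1}$ and $\Psi_{\theta_2}$ span the same space $r\mathcal L$, where $r=q_1/p_1$ is analytic. For suitable fixed $\theta_1$ and $\theta_3$, this holds for almost every $\theta_2$ in an open set. By analyticity, the entries of $\Psi_\theta$ lie in $r\mathcal L$ for all $\theta\in\Theta$. Equation (2) now gives (4).

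Finally, $D_W$ is a nonzero constant times $D_V\prod_ir(x_i)$. The sign condition shows that $r$ does not change sign, so we may take $r\ge0$. ∎

### A.3 Proof of Proposition 3

#### A.3.1 Proof of Proposition 3 (i)

Let $\mathbb F$ be the field generated over $\mathbb R$ by $T_1,T_2$ and all the $e^{u\cdot T}$. Among $1$ and the entries of $h$, choose a basis of their $\mathbb F$-span, and express the others in this basis. Only finitely many exponents $u$ occur in the coefficients. Together with $\mathbb Z^2$, they generate a countable group $\Lambda$.

Suppose that the $\theta_j$ are distinct modulo $\Lambda$, and that $\sum_jp_j\phi_j=0$ with $\phi_j\in\operatorname{span}\{1,h\}$. Expanding in the basis, clearing denominators and applying Fact 2 gives $\phi_j=0$ for all $j$. At such mixtures, $\dim W=\dim V=3k$. In particular, $\dim W=9$ for some triple. The proof in A.2.6 then yields alternative (i) or (ii), so the step is not degenerate.

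These mixtures form the complement of countably many affine subspaces of codimension two in a convex parameter set. They are therefore dense and path connected. By assumption and Lemma 1, $\det B$ takes both signs on them. Join two points of opposite sign by a path in this set, and let $\eta^*$ be the first zero of $\det B$ on it.

At $\eta^*$, take $b\ne0$ with $b^{\mathsf T}B=0$. The function $b^{\mathsf T}w/p$ is nonzero because $\dim W=3k$. By (3), it is orthogonal under the mixture to $V/p$, which contains the constants. Hence $b^{\mathsf T}\Omega b>0$ at $\eta^*$.

If $\Sigma$ were bounded along a sequence tending to $\eta^*$, the identity $\Omega=B\Sigma B^{\mathsf T}$ would give $b^{\mathsf T}\Omega b=0$ in the limit. So $\|\Sigma\|\to\infty$ along the path. ∎

#### A.3.2 Proof of Proposition 3 (ii)

Suppose that an algebraic step satisfies (4). Then $1\in r\mathcal L\subset\operatorname{span}\{1,h\}$. After removing redundant entries and changing coordinates affinely, assume that $1,h_1,h_2,\dots$ are linearly independent and that $1,h_1,h_2$ span $r\mathcal L$. Write $m(\theta)=\mathbb E_\theta h$. The last two entries of $\Psi_\theta$ are $\nabla g(m(\theta))(h-m(\theta))$, so
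$$\partial_ig(m(\theta))=0\qquad(i\ge3).$$

In a small ball around one point $m(\theta)$, let $Z$ be the semialgebraic set on which these derivatives vanish. A fibre of $Z$ over $(m_1,m_2)$ has finitely many components. Each is connected by piecewise smooth paths, along which $g$ is constant. Thus the semialgebraic set $\{(m_1,m_2,g(m)):m\in Z\}$ has dimension at most two.

The function
$$\mu(\theta)=\mathbb E_\theta[r\ln X]/\mathbb E_\theta[r]$$
is a ratio of affine functions of $m_1(\theta),m_2(\theta)$, and $g(m(\theta))=\theta$. Hence $R(\theta,\mu(\theta))=0$ for a nonzero polynomial $R$. This holds locally, and therefore on all of $\Theta$ by analyticity.

Take $u=(x,1-x)$ for the beta family and $u=(x,1)$ for the gamma family. As $\tau\to\infty$, $P_{\tau u}$ concentrates at $x$, and $\mu(\tau u)\to\ln x$ whenever $r(x)>0$. Let $R_0$ be the part of $R$ of highest total degree in $\theta$. Then $R_0(u,\ln x)=0$ on an interval. This is a nontrivial polynomial relation between $x$ and $\ln x$, which is impossible. ∎

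#### A.3.3 Proof of Proposition 3 (iii)

For the normal family, affine maps preserve $\mathcal L$. Equivariance and (4) give $r(ax+b)\mathcal L=r(x)\mathcal L$. By Fact 3, $r(ax+b)/r(x)$ does not depend on $x$. Translations give $r=Ce^{cx}$, and rescalings give $c=0$. The influence function is then that of ML, which is unbounded. ∎

### A.4 Proof of Proposition 4

Put $z=x/(1-x)$ for the beta family and $z=x$ for the gamma family. Let $\xi=\ln z$ and $D=d/d\xi$. In both cases $p_2/p_1\propto z^t$.

Call an ordered system of six functions *positive*, or *negative*, if its determinant has that sign at all $\xi_1<\dots<\xi_6$. We use three standard facts (Karlin and Studden, 1966).

- If no nontrivial combination has six distinct zeros, the system is positive or negative. A nonzero Wronskian at one point decides which.
- A system of functions $e^{c\xi},\xi e^{c\xi},\dots$, listed by increasing $c$ and then by consecutive powers of $\xi$, is positive.
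- By Andréief's identity, the mixed Gram determinant of two such systems under a positive density has the product of their signs.

By (3), $\det B$ has the sign of the mixed Gram determinant of $w$ and $v$. Within each component we may change to any basis that is continuous in $\theta$. Since $\Theta$ is connected, the two changes have determinants of equal sign. A common positive factor can also be dropped. The limits below pass through the integrals by dominated convergence.

#### A.4.1 The influence systems

For MM, in both families, $w$ may be replaced by
$$(1,\ z,\ z^2,\ z^t,\ z^{t+1},\ z^{t+2}).$$
The exponents have three inversions for $0<t<1$ and one for $1<t<2$. The system is negative in both ranges. Near $t=2$, replace $z^t$ by $(z^t-z^2)/(t-2)$. This extracts the factor $t-2$ and leaves the positive limit $(1,z,z^2,z^2\xi,z^3,z^4)$.

For SAM and Ye–Chen, the system is
$$\big(1,\ z,\ (a_1-b_1z)\xi,\ z^t,\ z^{t+1},\ z^t(a_2-b_2z)\xi\big),$$
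where $(a_j,b_j)=\theta_j$ has positive entries. Replace $z^t$ by $(z^t-z)/(t-1)$. This extracts the factor $t-1$. After elementary operations, the limit at $t=1$ is
$$(1,\ z,\ a_1\xi,\ z\xi,\ z^2,\ -b_2z^2\xi).$$
It has one inversion and one minus sign, so it is positive.

#### A.4.2 The gamma scores

The score system is $(1,\xi,z,z^t,z^t\xi,z^{t+1})$, which is positive for all $t>0$ other than $1$. This proves the claim for MM.

Near $t=1$, replace $z$ by $\{z-z^t-(1-t)z^t\xi\}/(t-1)^2$. This extracts $(t-1)^2$ and leaves the positive limit $(1,\xi,z\xi^2/2,z,z\xi,z^2)$. For Ye–Chen, therefore, $\det B\sim c(t-1)^3$ with $c>0$. This proves (ii).

#### A.4.3 The beta scores

With $\zeta=\ln(1+z)$, the score system is $(1,\xi,\zeta,z^t,z^t\xi,z^t\zeta)$. Apply the operator $(1+z)^2D(D-t)$, whose kernel is spanned by $1$ and $z^t$.

For $t=1$, the image consists of polynomials in $z$ of degree at most three. For $t=2$, it is spanned by
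$$(1+z)^2,\qquad z+2z^2,\qquad z^2(1+z)^2,\qquad 3z^3+2z^4.$$
Every $\sum c_iz^i$ in this span satisfies $3c_0-2c_1+c_2-2c_3+3c_4=0$, so its five coefficients cannot alternate strictly. By Descartes' rule, a nonzero element has at most three positive zeros. For both values of $t$, Rolle's theorem now shows that a nontrivial combination of the scores has at most five zeros.

It remains to find the sign. The operator $\mathcal D=D^2(D-t)^2$ annihilates $1,\xi,z^t,z^t\xi$, whose Wronskian is positive. The Wronskian of the score system thus has the sign of the Wronskian of
$$\mathcal D\zeta=(D-t)^2D^2\zeta\qquad\text{and}\qquad \mathcal D(z^t\zeta)=z^t(D+t)^2D^2\zeta.$$
Since $D^2\zeta=\tfrac14-\tfrac1{16}\xi^2+O(\xi^4)$, the latter Wronskian at $\xi=0$ equals
$$\tfrac1{16}\,t\,\big(t^2-\tfrac12\big)\big(t^2-\tfrac52\big).$$
The score system is therefore negative at $t=1$ and positive at $t=2$. Combining this with A.4.1 gives $\det B\sim c(t-2)$ for MM and $\det B\sim-c'(t-1)$ for SAM, with $c,c'>0$. This proves (i). ∎
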